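\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\SPL}{\mathtt{SPL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Pick Two Out of Three:\\ The Computational Price of First-Order Regret\\ in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
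One would like a contextual bandit algorithm to be oracle-efficient, to tolerate adversarial losses, and to have \emph{first-order} regret $\sqrt{L^*}$, where $L^*$ is the loss of the best policy. With i.i.d.\ contexts, oracle efficiency is known to be compatible with either of the other two requirements, and those two are compatible with each other. We prove that no algorithm has all three properties, and we determine the best rate that remains possible. With $T$ rounds, adaptive losses and sample access to the context distribution, the optimal regret of oracle-efficient algorithms is
\[
\min\big\{\sqrt T,\ T^{1/5}(L^*)^{2/5}+T^{1/3}\big\},
\]
up to an arbitrarily small power of $T$. Thus a perfect policy still leaves regret $T^{1/3}$, and a small loss brings no polynomial improvement until it falls below $T^{3/4}$. The lower bound is unconditional and uses two actions. The upper bound comes from a new perturbed-leader strategy.
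\end{abstract}

\section{Introduction}
In the contextual bandit problem the policy class is usually too large to enumerate, so one accesses it through an optimization oracle. We study the following standard model. Let $K\ge2$ be the number of actions, $T$ the horizon, $\mu$ a distribution on a context space $\cX$, and $\Pi$ a class of $N$ policies $\pi:\cX\to[K]$. In each round $t=1,\dots,T$:
\begin{itemize}
\item The adversary, who knows the earlier rounds, picks a measurable $c_t:\cX\to[0,1]^K$.
\item A fresh context $x_t\sim\mu$ is shown to the player. We write $\ell_t=c_t(x_t)$.
\item The player chooses an action $a_t$, pays $\ell_t(a_t)$, and observes only this number.
\end{itemize}
The regret is
\[
R_T=L_T-L_T^*,\qquad L_T=\E\sum_{t=1}^T\ell_t(a_t),\qquad L_T^*=\min_{\pi\in\Pi}\E\sum_{t=1}^T\ell_t(\pi(x_t)).
\]
The player knows a bound $d\ge\max\{1,\log N\}$ and may sample from $\mu$. Its only access to $\Pi$ is an \emph{oracle}. Given pairs $(x_i,v_i)\in\cX\times\R^K$, the oracle returns a policy minimizing $\sum_i v_i(\pi(x_i))$, with ties broken by a fixed order. A player is \emph{oracle-efficient} if its number of calls and its expected running time are polynomial in $T,K,d$.

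Without a computational constraint, regret $O(\sqrt{KdT})$ is classical \cite{ACFS}. A COLT 2017 open problem \cite{AKLLS} asked whether $T$ can be replaced by $L_T^*$, and whether such a first-order bound can be obtained with an oracle. Allen-Zhu, Bubeck and Li \cite{ABL} answered the first question for adversarial losses, with an algorithm that keeps a weight for every policy. Marinov \cite{Mar} answered the second when contexts and losses are jointly i.i.d.\ (see \cite{FK} for realizable regression models). If the contexts are adversarial, an oracle does not suffice even for worst-case bounds \cite{HK}. This is why the model above has been the focus of work on efficient adversarial bandits \cite{RS,SLKS,BuH}. Banihashem and Hajiaghayi \cite{BH} recently reached regret $\widetilde O(\sqrt{KdT})$ in it.

These results leave one question: can an oracle-efficient player have first-order regret against adversarial losses? We show that it cannot, and that the right rate is
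\begin{equation}\label{eq:rho}
\rho(T,L,D)=\min\Big\{\sqrt{DT},\ (D^2L^2T)^{1/5}+(D^2T)^{1/3}\Big\}.
\end{equation}

\begin{theorem}\label{th:upper}
There is an oracle-efficient player that, without knowing $L_T^*$, satisfies
\[
R_T\le O\big(\log^2(KT)\big)\cdot\rho(T,L_T^*,Kd).
\]
\end{theorem}

\begin{theorem}\label{th:lower}
For every $\varepsilon>0$ there is a constant $C$ such that the following holds for all integers $r,Q\ge1$ and $T\ge Cr$, and all $L\in[0,T]$. Let $K=2$ and $d=CrT^\varepsilon\log(2Q)$. For every randomized player making at most $Q$ oracle calls, there is an instance with $\log N\le d$ and $L_T^*\le L$ on which
\[
R_T\ge \rho(T,L,r)/C.
\]
Here $\mu$ is uniform on a known set of at most $T$ points, the oracle breaks ties lexicographically and returns the whole table of a policy, and all other computation is free.
\end{theorem}

Even for $Q=\lfloor\exp(T^\varepsilon)\rfloor$ one has $d=O(rT^{2\varepsilon})$. The two theorems therefore match in $T$, $L^*$ and $\log N$ simultaneously, up to a factor $T^{O(\varepsilon)}$. The same tools also solve the full-information game, in which the player sees all of $\ell_t$.

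\begin{theorem}\label{th:full}
Let $K=2$ and $\rho_{\rm full}(T,L,d)=(d^2LT)^{1/4}+(d^2T)^{1/3}$. With full information and a known bound $L\ge L_T^*$, one oracle call per round suffices for $R_T=O(\rho_{\rm full}(T,L,d))$. Conversely, Theorem~\ref{th:lower} holds with full information and an oblivious adversary if $\rho$ is replaced by $\rho_{\rm full}$.
\end{theorem}

The table lists the optimal rates for two actions and $L\ge1$, omitting factors of $d$ and $T^\varepsilon$. Bandit feedback is free for an unrestricted player, but it can cost an efficient player a power of $T$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $L\le T^{1/3}$ & $T^{1/3}\le L\le T^{3/4}$ & $L\ge T^{3/4}$\\
\midrule
Unrestricted, bandit \cite{ABL} & $\sqrt L$ & $\sqrt L$ & $\sqrt L$\\
Oracle-efficient, full information & $T^{1/3}$ & $(LT)^{1/4}$ & $(LT)^{1/4}$\\
Oracle-efficient, bandit & $T^{1/3}$ & $(L^2T)^{1/5}$ & $\sqrt T$\\
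\bottomrule
\end{tabular}
\end{center}

The closest earlier lower bound is due to Wu \cite{Wu}. He separated oracle-efficient from unrestricted mistake bounds in realizable transductive classification, by repeatedly composing hard instances while controlling the size of the class. Our recursion has the same general plan, and the case $L=0$ of Theorem~\ref{th:lower} is an i.i.d.\ counterpart of his separation. The bandit exponents need more: many hard instances must be hidden in the space of one, and each must play a safe action at the hard contexts of all the others.

We do not claim that the dependence on $K$ is optimal. For bandit feedback against an \emph{oblivious} adversary, our results place the rate between the last two rows of the table but do not determine it.

\section{Algorithm Description}\label{sec:alg}
The player of Theorem~\ref{th:upper} is built from a routine that we call $\SPL$ (Shifted Poisson Leader).

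\subsection{Truncation}
\begin{definition}
For $0<\gamma\le\frac1{2K}$ and a distribution $p$ on $[K]$, let
\[
\mathcal T_\gamma p(a)=\tfrac1W\big(p(a)-\tfrac\gamma2\big)\one\{p(a)\ge\gamma\},
\]
where $W$ normalizes the total mass to one.
\end{definition}
Each coordinate loses at most $\gamma$ before normalization. Hence
\begin{equation}\label{eq:trunc}
1-K\gamma\le W\le1,\qquad\text{and}\qquad \mathcal T_\gamma p(a)\ge p(a)/2\quad\text{if }p(a)\ge\gamma.
\end{equation}
\begin{example}
If $p=(0.6,0.25,0.1,0.05)$, then $\mathcal T_{0.1}p=(0.55,0.2,0.05,0)/0.8$.
\end{example}
Discarding unlikely actions is the device of \cite{AAGO,ABL}, and a smooth down-weighting with a similar effect appears in \cite{Mar}. The shift saves $\gamma/2$ times the total loss of the surviving actions. We will spend this saving on the instability of the leader.

\subsection{Perturbation}
Write $e_{x,a}(\pi)=\one\{\pi(x)=a\}$. Fix $\lambda>0$ and an integer $J\ge0$. Independently for each action $a$, each $j\in\{0,\dots,J\}$ and each $z=\pm2^j$, draw a Poisson number of contexts $x$ from $\mu$, with mean $\lambda4^{-j}$. The resulting triples $(x,a,z)$ form a Poisson process $\mathcal P$, whose intensity we denote by $\nu$. Set
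\[
Z=\sum_{(x,a,z)\in\mathcal P}z\,e_{x,a}.
\]
The \emph{leader} for $S:\Pi\to\R$ is the minimizer of $S+Z$. Perturbed leaders go back to Hannan and to Kalai and Vempala \cite{KV}. Poisson samples of artificial contexts were used in \cite{HHSY,BH}.

\subsection{Informal description}
$\SPL$ estimates the law of the leader's action, truncates it, and updates $S$ by importance weighting. An action played with probability about $2^{-j}$ produces an update of size at most about $2^j$. The perturbation already contains updates of that size, which limits the effect of one more. The weights $4^{-j}$ give every scale the same variance, so using all scales at once costs only a logarithm.

\begin{algorithm}[ht]
\caption{$\SPL(\gamma)$}
\begin{algorithmic}[1]
\Require a threshold $\gamma$ with $d/T\le\gamma\le1/(2K)$
\State $J\gets\lceil\log_2(2/\gamma)\rceil$, \ $\lambda\gets(dT^2/\gamma^4)^{1/3}$, \ $S_0\gets0$
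\For{$t=1$ \textbf{to} $T$}
\State draw $KT^2$ independent leaders for $S_{t-1}$ \Comment{one oracle call each}
\State receive $x_t$, and let $\hat p_t$ be the empirical law of their actions at $x_t$
\State draw $a_t$ from $q_t=\mathcal T_\gamma\hat p_t$ and observe $\ell_t(a_t)$
\State $S_t\gets S_{t-1}+\frac{\ell_t(a_t)}{q_t(a_t)}\,e_{x_t,a_t}$ \Comment{stored as a list}
\EndFor
\end{algorithmic}
\end{algorithm}
A query has expected length $O(T+K\lambda)$ and $\lambda\le T^2$, so $\SPL$ is oracle-efficient.

\section{Preliminaries}
Let $\Phi(S)=\E\min_\pi(S+Z)(\pi)$. Let $p_S(x,a;z)$ be the probability that the leader for $S+ze_{x,a}$ plays $a$ at $x$. This is nonincreasing in $z$. Put
\[
p_S(x,a)=p_S(x,a;0),\qquad \Delta_S(x,a;z)=p_S(x,a)-p_S(x,a;z).
\]
The next two lemmas contain everything we need about the perturbation.

\begin{lemma}\label{lem:potential}
For every $S$ and every $z\ge0$,
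\[
\Phi(S)\le\min_\pi S(\pi),\qquad \Phi(S+ze_{x,a})-\Phi(S)\ge z\,p_S(x,a;z).
\]
Moreover $-\Phi(0)\le2^Jd+3\sqrt{\lambda(J+1)d}$.
\end{lemma}
\begin{proof}
The first inequality holds because $\E Z(\pi)=0$. For the second, evaluate $S+Z$ at the minimizer of $S+ze_{x,a}+Z$. For the last, let $V=2\lambda(J+1)$. If $0<\theta\le2^{-J}$, then
\[
\log\E e^{-\theta Z(\pi)}=\sum_{j=0}^J2\lambda4^{-j}\big(\cosh(\theta2^j)-1\big)\le V\theta^2.
\]
Hence $-\Phi(0)\le d/\theta+V\theta$. Take $\theta=\min\{2^{-J},\sqrt{d/V}\}$.
\end{proof}

A policy carries at most $\log N$ nats about the noise that selected it. This principle is due to Russo and Zou \cite{RZ}, and it is applied to perturbed leaders in \cite{BH}. We use a one-sided version. Throughout, $0/0=0$.

\begin{lemma}\label{lem:info}
For every $S$, the function
\[
G_S(x)=\sum_{a=1}^K\sum_{j=0}^J4^{-j}\,\frac{\Delta_S(x,a;2^j)^2}{p_S(x,a)}
\]
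satisfies $\E_{x\sim\mu}G_S(x)\le2d/\lambda$.
\end{lemma}
\begin{proof}
Let $\beta(x,a,z)=\one\{z>0\}\Delta_S(x,a;z)/p_S(x,a)\in[0,1]$, and define
\[
Y_\pi=\sum_{(x,a,z)\in\mathcal P}\beta(x,a,z)\,e_{x,a}(\pi),\qquad y_\pi=\int(1-e^{-\beta})\,e_{x,a}(\pi)\,d\nu.
\]
The Laplace transform of a Poisson process gives $\E e^{y_\pi-Y_\pi}=1$. By Jensen's inequality, $\E\max_\pi(y_\pi-Y_\pi)\le\log N$. If $\hat\pi$ is the leader, then
\[
\E y_{\hat\pi}=\int(1-e^{-\beta})\,p_S(x,a)\,d\nu,\qquad \E Y_{\hat\pi}=\int\beta\,p_S(x,a;z)\,d\nu.
\]
The second identity is Mecke's formula $\E\sum_{\xi\in\mathcal P}F(\xi,\mathcal P)=\int\E F(\xi,\mathcal P+\delta_\xi)\,d\nu(\xi)$ \cite[Theorem 4.1]{LP}. Since $1-e^{-\beta}\ge\beta-\beta^2/2$, we obtain
\[
d\ge\int\Big(\beta\Delta_S-\tfrac12\beta^2p_S(x,a)\Big)d\nu=\int_{z>0}\frac{\Delta_S^2}{2p_S(x,a)}\,d\nu=\frac\lambda2\,\E_{x\sim\mu}G_S(x).\qedhere
\]
\end{proof}

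\section{Proof of Theorem \ref{th:upper}}
\subsection{A fixed threshold}
\begin{lemma}\label{lem:fixed}
$\SPL(\gamma)$ satisfies $R_T\le K\gamma L_T+O(\sqrt{\log T})\cdot(d^2T/\gamma^2)^{1/3}$.
\end{lemma}
\begin{proof}
Condition on the past, $c_t$, $x_t$ and $\hat p_t$, and drop the index $t$. Write $S=S_{t-1}$, $p(a)=p_S(x,a)$ and $A=\{a:\hat p(a)\ge\gamma\}$. For $a\in A$, choose the integer $j(a)$ with $2/\hat p(a)\le2^{j(a)}<4/\hat p(a)$. Then $0\le j(a)\le J$, and $1/q(a)\le2^{j(a)}$ by \eqref{eq:trunc}. Let $\Delta(a)=\Delta_S(x,a;2^{j(a)})$. Lemma~\ref{lem:potential} and monotonicity give
\begin{equation}\label{eq:step}
\E_{a_t}\Phi(S_t)-\Phi(S)\ge\sum_{a\in A}\ell(a)\big(p(a)-\Delta(a)\big).
\end{equation}
There are two cases for an action $a\in A$.
\begin{itemize}
\item If $p(a)>2\hat p(a)$, then $\Delta(a)\le p(a)\le2|p(a)-\hat p(a)|$.
\item Otherwise $4^{j(a)}p(a)\le32/\gamma$, and therefore
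\[
\ell(a)\Delta(a)\le\frac\gamma2\ell(a)+\frac{\Delta(a)^2}{2\gamma}\le\frac\gamma2\ell(a)+\frac{16}{\gamma^2}\cdot4^{-j(a)}\frac{\Delta(a)^2}{p(a)}.
\]
\end{itemize}
Since $\sum_{a\in A}\ell(a)(\hat p(a)-\gamma/2)=W\ip q\ell$, the right side of \eqref{eq:step} is at least
\[
(1-K\gamma)\ip q\ell-3\|p-\hat p\|_1-16G_S(x)/\gamma^2.
\]
We have $\E\|p-\hat p\|_1\le\sqrt{K/(KT^2)}=1/T$. Lemma~\ref{lem:info} applies because $x_t$ is independent of $S_{t-1}$. Summing over the rounds gives
\[
(1-K\gamma)L_T\le\E\Phi(S_T)-\Phi(0)+3+\frac{32dT}{\gamma^2\lambda}.
\]
The loss estimates are unbiased on $A$ and zero outside it, so $\E\Phi(S_T)\le\min_\pi\E S_T(\pi)\le L_T^*$. To finish, bound $-\Phi(0)$ by Lemma~\ref{lem:potential}. Both $\sqrt{\lambda d}$ and $dT/(\gamma^2\lambda)$ equal $(d^2T/\gamma^2)^{1/3}$. This quantity is at least $d/\gamma\ge2^Jd/4$, because $\gamma\ge d/T$.
\end{proof}

\subsection{Putting everything together}
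For the first term of \eqref{eq:rho} we use the algorithm of \cite{BH}. Their main theorem is stated for losses fixed in advance, so we quote the one-round guarantee from which it is derived.

\begin{lemma}[{\cite[Sections 3 and 5]{BH}}]\label{lem:BH}
There are an oracle-efficient rule, a number $U=O(\sqrt{KdT}\log(KT))$, and a function $\Psi$ with $\Psi(S)\le\min_\pi S(\pi)$ and $\Psi(0)\ge-U$, with the following property. Given any list of past loss estimates with sum $S$, and given $x\sim\mu$, the rule computes a random distribution $q$ of full support and draws $a\sim q$. For every measurable $c:\cX\to[0,1]^K$, writing $\ell=c(x)$,
\[
\E\Big[\ell(a)-\Psi\Big(S+\frac{\ell(a)}{q(a)}e_{x,a}\Big)+\Psi(S)\Big]\le\frac UT.
\]
\end{lemma}
Apply this conditionally on the past and on $c_t$, and sum over $t$. The estimates are unbiased, so the rule has $R_T\le2U$ in our model.

Let $D=Kd$. If $T<4D$, then $\rho=\Omega(T)$ and there is nothing to prove. Otherwise set
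\[
B_i=2^i(D^2T)^{1/3},\qquad g(B)=(D^2B^2T)^{1/5}=B_0^{3/5}B^{2/5},\qquad \gamma_i=\frac{g(B_i)}{2KB_i}.
\]
The player works in epochs $i=0,1,\dots$. If $g(B_i)\le\sqrt{DT}$, it runs a fresh copy of $\SPL(\gamma_i)$ until its loss in the epoch reaches $B_i$. This threshold is admissible, since $1\ge g(B_i)/B_i\ge(D/T)^{1/4}\ge2D/T$. At the first $i$ with $g(B_i)>\sqrt{DT}$, it starts the rule of Lemma~\ref{lem:BH} and keeps it to the end.

Condition on the start of an epoch, and extend the epoch to $T$ rounds by giving zero losses after it ends. This is a legitimate adaptive adversary. In an $\SPL$ epoch the player loses at most $2B_i$, and $(d^2T/\gamma_i^2)^{1/3}=4^{1/3}g(B_i)$. By Lemmas~\ref{lem:fixed} and \ref{lem:BH}, the conditional regret of epoch $i$ against any fixed policy is
\[
O(\log(KT))\cdot\min\{g(B_i),\sqrt{DT}\}.
\]
The numbers $g(B_i)$ grow geometrically, and every epoch reached has $B_i\le\max\{B_0,2\sum_t\ell_t(a_t)\}$. Summing over epochs and using the concavity of $g$, we get
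\[
R_T\le\kappa\min\big\{\sqrt{DT},\ B_0+g(L_T^*+R_T)\big\},\qquad\kappa=O(\log(KT)).
\]
If $R_T\le L_T^*$, this proves the theorem. Otherwise $R_T\le\kappa B_0+2\kappa B_0^{3/5}R_T^{2/5}$, so $R_T=O(\kappa^{5/3}B_0)$. This also suffices, since $B_0\le\rho$. \qed

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}
Call the two actions $-1$ and $+1$. On a finite $\cX$, a policy is a vector $f\in\{\pm1\}^\cX$, and an oracle call maximizes $\ip wf$ for a vector $w$ chosen by the player. Lexicographic tie-breaking amounts to a small deterministic perturbation of $w$. We may therefore assume that each query takes distinct values at all points of the cube.

\subsection{A hidden array}
We use a random class whose good policies are revealed by the oracle only one step at a time. Its construction is deferred to Section~\ref{sec:array}.

\begin{lemma}\label{lem:array}
Let $b\ge2$ and $h,\Lambda\ge1$ be integers, and set $m=b^h$ and $n=2^hm^2$. On a finite probability space there are $\sigma$-fields $\cF_1\subseteq\cG_1\subseteq\cF_2\subseteq\dots\subseteq\cG_m$ and the following random objects, indexed by rows $k\in[m]$ and columns $\omega\in[m]$: distinct points $x_{k,\omega}\in[n]$, signs $y_{k,\omega}$, nonempty classes $V_{k,\omega}\subseteq H_\omega\subseteq\{\pm1\}^n$, and vectors $f_\omega\in H_\omega$. They satisfy:
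\begin{enumerate}
\item[(a)] $\log|H_\omega|\le b^2\Lambda\,(2^{17}\lceil\log(2n)\rceil)^h$.
\item[(b)] $f_\omega(x_{k,\omega})=y_{k,\omega}$, and $f_\omega(x_{k,\omega'})=-1$ for $\omega'\ne\omega$.
\item[(c)] All $x_{k,\omega}$ and $V_{k,\omega}$ are $\cF_k$-measurable. The row $y_k=(y_{k,\omega})_\omega$ is uniform on $\{\pm1\}^m$ and independent of $\cF_k$. The field $\cG_k$ is generated by $\cF_k$ and $y_k$.
\item[(d)] For all $w\in\R^n$ and all $k,\omega$,
\[
\Pb\Big(\max_{f\in H_\omega}\ip wf>\max_{f\in V_{k,\omega}}\ip wf\ \Big|\ \cG_k\Big)\le5bh\,e^{-\Lambda}.
\]
\end{enumerate}
\end{lemma}

Take $r$ independent arrays on disjoint copies of $[n]$, and let $\mu$ be uniform on these $rn$ points. Let $\Pi$ be the product over the copies of $\bigcup_\omega H_\omega$, and let $\Pi_k$ be the product of the sets $\bigcup_\omega V_{k,\omega}$. Denote by $\pi_\omega\in\Pi$ the policy equal to $f_\omega$ in every copy.

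The game has $m$ stages of $rnM$ rounds each, where $M\ge1$ is an integer. Any remaining rounds have zero loss. The number of visits to a given point in a given stage is binomial with integer mean $M$. Its median is then $M$ \cite{KB}, so
\begin{equation}\label{eq:median}
\Pb(\text{the point is visited at least $M$ times in the stage})\ge1/2.
\end{equation}
The losses in stage $k$ will depend on the arrays only through the points and signs in row $k$. In the \emph{ideal game}, calls made during stage $k$ are answered from $\Pi_k$ instead of $\Pi$.

\begin{lemma}\label{lem:couple}
If $\Lambda=\lceil\log(1000\,TQrmbh)\rceil$, then the expected regrets against any $\pi_\omega$ in the real and ideal games differ by at most $1/100$.
\end{lemma}
\begin{proof}
Run both games with the same randomness. They agree until the ideal game makes a query, in some stage $k$, whose maximum over $\Pi$ exceeds its maximum over $\Pi_k$. Up to the end of stage $k$, the ideal game is determined by the fields $\cG_k$ and by randomness independent of the arrays. In particular, these determine whether the $j$th query is made in stage $k$, and if so, what it is. By (d) and a union bound over copies and columns, the $j$th query causes a disagreement with probability at most $5rmbh\,e^{-\Lambda}$. There are at most $Q$ queries, and the two regrets always differ by at most $2T$.
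\end{proof}

\subsection{When the best policy suffers no loss}\label{sec:zero}
Take $M=1$. In stage $k$, action $a$ has loss $\one\{a\ne y_{k,1}\}$ at the point $x_{k,1}$ of each copy. All other losses are zero. By (b), the policy $\pi_1$ has no loss. By (c), the ideal player errs with probability $1/2$ on its first visit to $x_{k,1}$ in stage $k$. By \eqref{eq:median}, its expected regret is at least $rm/4$.

\subsection{Making exploration expensive}\label{sec:explore}
Now let $M\le m$. During stage $k$, the points $x_{k,\omega}$ with $\omega\le M$ are \emph{active}, in every copy. An active point is \emph{live} until the player has played $+1$ there during that stage. At a live point $x_{k,\omega}$ the losses are
\[
\ell(-1)=\tfrac13,\qquad\ell(+1)=\one\{y_{k,\omega}=-1\}.
\]
At all other points both losses are zero. The player must thus pay to learn a sign, and the sign is worthless once it has been learned.

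\begin{lemma}\label{lem:game}
For every realization of the arrays, the real game has $L_T^*\le rmM^2$. In the ideal game, the expected regret against $\pi_\omega$, averaged over $\omega\le M$, is at least $rmM/12$.
\end{lemma}
\begin{proof}
There are $rmM$ active points in all, and each has $M$ expected visits during its stage. This proves the first statement.

Consider the ideal game. Fix $\cF_k$, the other signs in row $k$, and all randomness outside this array. The run in stage $k$ does not depend on $y_{k,\omega}$ until after the player first chooses $+1$ at $x_{k,\omega}$. Hence, given that this point is visited while live, and given the action chosen, its sign is still uniform.

The player's conditional expected loss in such a round is $\frac13+\frac16\one\{a_t=+1\}$. By (b), the policy $\pi_\omega$ has conditional expected loss $\frac16$, and each of the other $M-1$ comparators has loss $\frac13$. The round therefore contributes
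\[
\frac1{6M}+\frac16\one\{a_t=+1\}
\]
to the averaged regret. If an active point is visited at least $M$ times in its stage, then either the player chooses $+1$ there or all these visits are live. In both cases its contributions sum to at least $1/6$. We conclude by \eqref{eq:median}.
\end{proof}

\subsection{Putting everything together}\label{sec:param}
Per copy, this game uses about $m^3M$ rounds, has optimal loss at most $mM^2$, and forces regret about $mM$. The constraints $M\ge1$ and $M\le m$ produce the two corners of the rate.

Let $h=\lceil1/\varepsilon\rceil$ and $T'=T/r$, and take $C$ large enough that $T'\ge4^{4h}$. Let $L'$ be the point of $[T'^{1/3},T'^{3/4}]$ nearest to $L/r$. Define
\[
m_0=(T'^2/L')^{1/5},\qquad M_0=(L'^3/T')^{1/5}.
\]
Then $T'^{1/4}\le m_0\le T'^{1/3}$ and $1\le M_0\le m_0$. Moreover
\[
m_0^3M_0=T',\qquad m_0M_0^2=L',\qquad rm_0M_0\ge\rho(T,L,r)/2.
\]
Choose $b=\lfloor m_0^{1/h}/2\rfloor\ge2$ and $M=\lceil M_0/4^h\rceil$. We have $m_0/4^h\le m\le m_0/2^h$ and $M\le\min\{m,M_0\}$. The stages occupy $2^hrm^3M\le T$ rounds.

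If $L/r<T'^{1/3}$, then $M=1$ and we use Section~\ref{sec:zero}. Otherwise we use Section~\ref{sec:explore}, where $L_T^*\le rL'\le L$. In both cases $L_T^*\le L$ for every realization of the arrays. By Lemma~\ref{lem:couple}, some realization has
\[
R_T\ge\frac{rmM}{12}-\frac1{100}\ge\frac{rmM}{14}\ge\frac{\rho(T,L,r)}{28\cdot16^h}.
\]
Finally, $b^2\le T^{2/(3h)}$ and $n\le T$. Property (a) gives
\[
\log N\le r\Big(\log m+b^2\Lambda\,(2^{17}\lceil\log(2n)\rceil)^h\Big)\le CrT^\varepsilon\log(2Q)
\]
for a constant $C$ depending only on $\varepsilon$. \qed

\section{Construction of the Hidden Array}\label{sec:array}
In this section we prove Lemma~\ref{lem:array}.

\smallskip\noindent\textbf{Intuition.}
Suppose we play $b$ hard instances one after another, on disjoint blocks of contexts. Taking the product of their classes multiplies $\log N$ by $b$, which gains nothing. Instead we let a policy be correct on the finished blocks, follow the hard class on the current block, and follow a fixed \emph{decoy} class on each later block. The decoys have to beat the future hard classes on every query that the player can find.

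This is cheap when each hard class is scattered over a secret fraction $1/(2b)$ of its block. A class of log-size $s$ then typically scores about $\sqrt{s/b}\,\|w\|_2$ on a spread-out query $w$ of mean zero. Decoys of log-size about $s/b$ can match this score, so all $b$ decoy classes together cost about $s$. The unused space in a block also has room for $b$ different hard classes, and these become the columns of the array.

\subsection{Decoys}
Let $B$ be a finite ordered set. For $v\in\R^B$ and $A\subseteq B$, write $v(A)=\sum_{x\in A}v_x$, and let $v_A$ be $v$ with the coordinates outside $A$ set to zero. Take a Sylvester--Hadamard matrix of order in $[|B|,2|B|)$ and keep its first $|B|$ columns. Let $E$ consist of the rows and their negatives. The set $E$ contains both constant vectors, and the columns are orthogonal. Hence
\begin{equation}\label{eq:had}
\max_{e\in E}\ip ve\ge\max\{|v(B)|,\|v\|_2\}\qquad\text{for all }v\in\R^B.
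\end{equation}

\begin{definition}
For an integer $u\ge1$, the class $P(B,u)\subseteq\{\pm1\}^B$ consists of the vectors obtained as follows. Cut $B$ into at most $u$ intervals, copy some member of $E$ on each interval, and then change at most $u$ coordinates.
\end{definition}
Counting these choices gives $|P(B,u)|\le|B|^u(4|B|)^u(|B|+1)^u\le(2|B|)^{3u}$.

As is customary for Rademacher sums \cite{MS}, we treat the large coordinates of a query separately. Given $w\in\R^B$ with $|B|>u$, let $I$ index its $u$ largest coordinates in absolute value. Put $\tau=\min_{x\in I}|w_x|$ and $v=w_{B\setminus I}$, so that $\|v\|_\infty\le\tau$.

\begin{claim}\label{cl:decoy}
We have
\begin{equation}\label{eq:decoy}
\max_{f\in P(B,u)}\ip wf\ge\|w_I\|_1+\frac{|v(B)|}2+\frac{\sqrt{u/2}\,\|v\|_2-u\tau}{16}.
\end{equation}
\end{claim}
\begin{proof}
Let $\Gamma$ be the maximum of $\ip vf$ over the vectors available before any coordinates are changed. By correcting the signs on $I$, the left side of \eqref{eq:decoy} is at least $\|w_I\|_1+\Gamma$. By \eqref{eq:had}, $\Gamma\ge|v(B)|\ge0$. It thus suffices to prove $\Gamma\ge\sqrt{u/2}\,\|v\|_2-u\tau$.

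This is trivial unless $\|v\|_2^2>2u\tau^2$. In that case scan $B$, closing an interval as soon as its squared norm reaches $\|v\|_2^2/(2u)$. A closed interval has squared norm at most $\|v\|_2^2/u$. Stop after $u-1$ intervals, and let the remainder be the last one. All $u$ intervals have norm at least $\|v\|_2/\sqrt{2u}$. Apply \eqref{eq:had} to each of them.
\end{proof}

\subsection{Hiding one class}
We need two estimates for a uniformly random subset $A\subseteq B$ of fixed size $\alpha|B|$:
\begin{align}
\E e^{v(A)}&\le\prod_{x\in B}(1-\alpha+\alpha e^{v_x})&&\text{if all $v_x$ have the same sign},\label{eq:na}\\
\Pb\big(v(A)>\alpha v(B)+\sqrt t\,\|v\|_2\big)&\le e^{-t}&&\text{for all $v\in\R^B$ and $t>0$}.\label{eq:tail}
\end{align}
The first follows from negative association \cite{JP}. For the second, split $v$ into its positive and negative parts. Cauchy--Schwarz, \eqref{eq:na} and Hoeffding's lemma give $\E e^{\theta(v(A)-\alpha v(B))}\le e^{\theta^2\|v\|_2^2/4}$, which implies \eqref{eq:tail}.

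Suppose that $|B|=2bn'$ with $b\ge2$. A \emph{random layout} is a uniformly random bijection between $B$ and the disjoint union of $b$ copies of $[n']$ and $bn'$ further points. It splits $B$ into cells $C_1,\dots,C_b$ and a remainder $O$. For $f\in\{\pm1\}^{n'}$, let $\iota_cf\in\{\pm1\}^B$ equal $f$ on $C_c$, equal $-1$ on the other cells, and equal $+1$ on $O$.

\begin{lemma}\label{lem:hide}
Let $H\subseteq\{\pm1\}^{n'}$ satisfy $\log|H|\le s$, where $s\ge b^2\Lambda$, and let $u\ge2^{15}s/b$. For every fixed $w\in\R^B$ and $c\in[b]$, a random layout satisfies
\[
\Pb\Big(\max_{f\in H}\ip w{\iota_cf}>\max_{f\in P(B,u)}\ip wf\Big)\le5e^{-\Lambda}.
\]
\end{lemma}
\begin{proof}
If $|B|\le u$ or $\tau=0$, the decoys attain $\|w\|_1$ and we are done. Otherwise write $C=C_c$. Let $A_f\subseteq C$ be the image of $\{f=+1\}$, and let $\alpha_f=|A_f|/|C|$. Each of the following statements fails with probability at most $e^{-\Lambda}$.
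\begin{itemize}
\item $v(O)\le v(B)/2+\sqrt\Lambda\,\|v\|_2$. This is \eqref{eq:tail}.
\item $v(C)\le v(B)/(2b)+\sqrt\Lambda\,\|v\|_2$. This is also \eqref{eq:tail}.
\item $v(A_f)\le\alpha_fv(C)+\sqrt{s+\Lambda}\,\|v_C\|_2$ for all $f\in H$. Indeed, given $C$, each $A_f$ is a uniform subset of $C$ of fixed size. Use \eqref{eq:tail} and a union bound.
\item $\|v_C\|_2^2\le\|v\|_2^2/b+\Lambda\tau^2$. Indeed, \eqref{eq:na} and $\|v\|_\infty\le\tau$ give $\E\exp(\|v_C\|_2^2/\tau^2)\le\exp(\|v\|_2^2/(b\tau^2))$.
\item There are at least $u/16$ coordinates $x\in I$ at which every $\iota_cf$ has the sign opposite to $w_x$. To see this, take $I'\subseteq I$ of size at least $u/2$ on which $w$ has constant sign. The opposite sign is forced either on $O$ or on $\bigcup_{c'\ne c}C_{c'}$, and both sets have density at least $1/4$. By \eqref{eq:tail}, the relevant set contains at least $|I'|/8$ points of $I'$, except with probability $e^{-|I'|/64}\le e^{-\Lambda}$.
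\end{itemize}
Assume that all five hold. Since $\ip v{\iota_cf}=2v(O)-v(B)+2v(A_f)$, every $f\in H$ satisfies
\[
\ip w{\iota_cf}\le\|w_I\|_1-\frac{u\tau}8+\frac{|v(B)|}b+4\sqrt\Lambda\,\|v\|_2+2\sqrt{s+\Lambda}\Big(\frac{\|v\|_2}{\sqrt b}+\sqrt\Lambda\,\tau\Big).
\]
Recall that $\Lambda\le s/b^2$ and $b\ge2$. The total coefficient of $\|v\|_2$ is at most $6\sqrt{s/b}\le\sqrt{u/2}/16$. Also $2\sqrt{(s+\Lambda)\Lambda}\le3s/b\le u/16$. The displayed bound is therefore at most the right side of \eqref{eq:decoy}.
\end{proof}

\subsection{Proof details}
\begin{proof}[Proof of Lemma~\ref{lem:array}]
For $j=0,\dots,h$, set $n_j=(2b^2)^j$ and $s_j=b^2\Lambda\,(2^{17}\lceil\log(2n)\rceil)^j$. Note that $n_h=n$. We construct a level-$j$ array on $[n_j]$ with $b^j$ rows and columns. It will satisfy $\log|H_\omega|\le s_j$, properties (b) and (c), and property (d) with bound $5bj\,e^{-\Lambda}$.

At level $0$ there is a single point with a uniform sign $y$. We take $\cF_1$ trivial, $H_1=V_{1,1}=\{\pm1\}$, and $f_1=y$.

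At level $j\ge1$, cut $[n_j]$ into fixed blocks $B_1,\dots,B_b$ of size $2bn_{j-1}$. Give each block $B_i$ a random layout, with embeddings $\iota_{i,c}$. Place a level-$(j-1)$ array $\mathcal A^{i,c}$ in each of its cells. All layouts and arrays are independent. Let $u=2^{15}s_{j-1}/b$ and $P_i=P(B_i,u)$.

Rows are pairs $k=(i,k')$ in lexicographic order, and columns are pairs $\omega=(c,\omega')$. The point and sign in position $(k,\omega)$ are those in position $(k',\omega')$ of $\mathcal A^{i,c}$. The field $\cF_k$ is generated by all the randomness of the blocks before $i$, the layout of $B_i$, and the fields $\cF_{k'}$ of $\mathcal A^{i,1},\dots,\mathcal A^{i,b}$. The field $\cG_k$ is defined in the same way from the fields $\cG_{k'}$. These fields are nested as required.

Fix $\omega=(c,\omega')$. Let $f^i$, $H^i$ and $V^i_{k'}$ be the images under $\iota_{i,c}$ of the objects $f_{\omega'}$, $H_{\omega'}$ and $V_{k',\omega'}$ of $\mathcal A^{i,c}$. For $U\subseteq\{\pm1\}^{B_i}$, write
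\[
[U]_i=\{f^1\}\times\dots\times\{f^{i-1}\}\times U\times P_{i+1}\times\dots\times P_b.
\]
We define
\[
f_\omega=(f^1,\dots,f^b),\qquad H_\omega=\bigcup_{i=1}^b[H^i]_i,\qquad V_{(i,k'),\omega}=[V^i_{k'}]_i\cup\bigcup_{i'<i}[H^{i'}]_{i'}.
\]
Then $f_\omega\in[H^b]_b\subseteq H_\omega$ and $V_{k,\omega}\subseteq H_\omega$. We check the four properties.
\begin{enumerate}
\item[(a)] We have $\log|H_\omega|\le\log b+s_{j-1}+3bu\log(2n)\le s_{j-1}(2+3\cdot2^{15}\log(2n))\le s_j$.
\item[(b)] On the cells with index $c$, this is the induction hypothesis. On all other cells $f_\omega$ equals $-1$.
\item[(c)] The points in row $(i,k')$ and the classes $V_{(i,k'),\omega}$ involve only the earlier blocks, the layout of $B_i$, and $\cF_{k'}$-measurable objects of its arrays. The signs in this row form $b$ independent uniform rows, which are independent of that information.
\item[(d)] Let $k=(i,k')$. Every vector in $H_\omega\setminus V_{k,\omega}$ equals $f^1,\dots,f^{i-1}$ on the first $i-1$ blocks. It lies in $H^i$ on block $i$, and in $H^{i'}\cup P_{i'}$ on each block $i'>i$. Its score is therefore at most the best score in $[V^i_{k'}]_i$, unless $H^i$ beats $V^i_{k'}$ on block $i$ or some $H^{i'}$ beats $P_{i'}$ on a later block.

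Given $\cG_k$, the layout of $B_i$ is fixed. By induction, the first event has conditional probability at most $5b(j-1)e^{-\Lambda}$. For $i'>i$, condition also on $\mathcal A^{i',c}$. The layout of $B_{i'}$ is still uniform, so Lemma~\ref{lem:hide} bounds the corresponding probability by $5e^{-\Lambda}$. The total is at most $5bj\,e^{-\Lambda}$.\qedhere
\end{enumerate}
\end{proof}

\section{Proof of Theorem \ref{th:full}}
\textbf{Upper bound.} We may assume $d,L\le T$. Take $J=0$, let $S_t$ be the true cumulative loss, and play the action of one fresh leader. This is a variant of the Poissonized perturbed leader of \cite{HHSY}, whose bound for smoothed adversaries also contains a fourth root.

With two actions, $\ell_t$ is a nonnegative constant plus an extra loss $z\in[0,1]$ on one action $a$. Write $p=p_{S_{t-1}}(x_t,\cdot)$ and $\Delta=\Delta_{S_{t-1}}(x_t,a;1)$. For $0<\eta\le1/2$, we have $z\Delta\le\eta zp(a)+\Delta^2/(4\eta p(a))$. Lemma~\ref{lem:potential} then gives
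\[
\Phi(S_t)-\Phi(S_{t-1})\ge\ip p{\ell_t}-z\Delta\ge(1-\eta)\ip p{\ell_t}-G_{S_{t-1}}(x_t)/(4\eta).
\]
Summing and applying Lemmas~\ref{lem:potential} and \ref{lem:info}, we obtain
\[
(1-\eta)L_T\le L_T^*+\frac{dT}{2\eta\lambda}+d+3\sqrt{\lambda d}.
\]
With $\lambda=(dT^2/\eta^2)^{1/3}$ this gives $R_T\le2\eta L+O((d^2T/\eta)^{1/3})$. Take $\eta=\min\{1/2,(d^2T/L^3)^{1/4}\}$.

\smallskip\noindent\textbf{Lower bound.} Use the arrays and stages of Section~\ref{sec:lower}. Let $\xi_t$ be independent signs with mean $\theta=1/(3\sqrt M)$. In stage $k$, give action $a$ the loss $\one\{a\ne y_{k,1}\xi_t\}$ at the point $x_{k,1}$ of each copy, and zero loss elsewhere. This adversary is oblivious, and $L_T^*\le rmM$.

Condition on the contexts and the fields $\cF_k$ in the ideal game. At each of its first $M$ visits to $x_{k,1}$ in stage $k$, the player has seen fewer than $M$ noisy copies of $y_{k,1}$. The two possible laws of these observations have relative entropy at most $3M\theta^2=1/3$. By Pinsker's inequality, the player picks $-y_{k,1}$ with probability at least $1/4$. Each such choice costs $\theta$ in expectation against $\pi_1$, and no round has negative expected regret. By \eqref{eq:median} and Lemma~\ref{lem:couple}, some instance has $R_T\ge rm\sqrt M/24-1/100$.

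Keep $h$ and $T'$ from Section~\ref{sec:param}. If $L/r<T'^{1/3}$, the argument of Section~\ref{sec:zero} already applies with full information and an oblivious adversary. Otherwise set
\[
L'=\min\{L/r,\ T'/16^h\},\qquad m_0=\sqrt{T'/L'},\qquad b=\lfloor m_0^{1/h}/2\rfloor,\qquad M=\lfloor L'/m_0\rfloor.
\]
Then $4^h\le m_0\le T'^{1/3}$, so $b\ge2$ and $M\ge1$. We also have $2^hm^3M\le T'$ and $mM\le L'$, and the bound on $\log N$ is unchanged. Finally, $rm\sqrt M$ is at least a constant depending on $h$ times $r(L'T')^{1/4}$, and hence at least such a constant times $\rho_{\rm full}(T,L,r)$. \qed

\end{document}
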